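# The Price of Projection in Distributionally Robust Optimization Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

The distributionally robust optimization (DRO) pipeline of Ma, Ning and Du (2024) learns an ambiguity set and then projects it so that it contains a reference distribution. We determine how good the resulting decision can be when training is perfect and the reference distribution is exact. We consider two-stage linear problems with nonnegative costs and $N$ recourse variables. The moment functions are built from affine functions by sums, maxima and limits, and are graded by a *branching number* $L$. For symmetric recourse, the worst-case ratio to the optimal expected cost is $\Theta(\sqrt{N/\log L})$ for $2\le L\le e^N$. For general recourse, it is $e^{\Theta(N)}$ for $2\le L\le e^{c_1N}$, where $c_1>0$ is an absolute constant. The lower bounds allow any number of moment constraints and use one binary decision with costs in $[0,1]$. The upper bounds use one constraint. The main tool is a comparison inequality showing that such moment functions cannot exclude a diffuse shock when the data contain only single-component shocks.

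## 1. Introduction

Decision-focused learning trains a model through the optimization problem that uses its output. Ma et al. (2024) extended this approach to mixed-integer DRO with second-order conic (SOC) ambiguity sets. Their model predicts the parameters of moment constraints, and a projection layer adjusts these parameters until the set contains an estimate of the conditional distribution.

Their experiments report better decisions with richer ambiguity sets, and their Appendix A.2 offers a library for building such sets from linear forms, powers, norms, sums and maxima. One may therefore hope that enough constraints, data and training will close the optimality gap.

However, the projection layer limits what can be learned. A set that contains the reference distribution also contains every distribution on the same support set whose prescribed moments are no larger. If one of these makes the optimal decision look expensive, no training method can recover that decision. This paper measures the resulting loss.

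Our contributions are the following.

- We introduce the branching number $L$ of a moment function. A library formula with $S$ linear forms has $L\le 2S$, and every ambiguity set in the experiments of Ma et al. has $L=2$.
- For two-stage problems with nonnegative costs and $N$ recourse variables, we prove that the worst-case cost ratio is $e^{\Theta(N)}$ throughout $2\le L\le e^{c_1N}$, however many constraints are used.
- For symmetric recourse, we prove that the ratio is $\Theta(\sqrt{N/\log L})$ for $2\le L\le e^N$.
- We extend the lower bounds to nearest-neighbor reference distributions, and we identify a constraint outside the library that removes the loss.

## 2. Related Literature

**Learning ambiguity sets.** SOC ambiguity sets were developed by Bertsimas et al. (2019). Costa & Iyengar (2023), Ma et al. (2024) and Guo (2026) train ambiguity sets by their decision loss. Ratio bounds are known for fixed families, such as sets with prescribed marginals (Agrawal et al., 2012). Our lower bounds must instead hold for a set chosen with full knowledge of the cost and the distribution.

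**Comparison of distributions.** For $L=2$, comparing all admissible moments gives the linear convex order, which is strictly weaker than the convex order (Koshevoy & Mosler, 1998; see also Guéant, 2026). We obtain a quantitative separation that persists for exponentially large $L$.

**Expressivity of sums and maxima.** Lower bounds are known for approximating tropical circuits (Jukna & Seiwert, 2020), exact input convex networks (Bakaev et al., 2025a), and low-depth approximations of simplices (Bakaev et al., 2025b). The size bounds of Hertrich & Loho (2024) use extension complexity, which is small for the recourse functions considered here. Inapproximability alone does not give our result, because a moment function only has to majorize the cost and be small on average.

**Convex geometry.** Our hard norm is dual to a large subspace of $\ell_\infty^N$, a classical source of counterexamples (Kashin, 1977; Figiel & Johnson, 1980). The lower-bound proof charges selection to information, in the spirit of Russo & Zou (2016). Barvinok (2014) approximates arbitrary norms by maxima of linear forms, with a logarithmic loss relative to the rate we obtain for recourse norms. Our construction combines the cosine-squared density familiar from Bickel (1981) with a comparison in the style of Šidák (1967) and Kanter (1977).

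The closest work on the DRO side is Schuurmans & Patrinos (2023), who use the cost of a candidate decision as the moment function. Lemma 4.7 below is their argument. We are not aware of earlier matching bounds on the loss from restricting the moment functions.

## 3. Background

Logarithms are natural, and $t_+=\max\{t,0\}$.

### 3.1. Two-Stage Problems

An *instance* consists of a nonempty compact decision set $\mathcal X$, an SOC representable support $\Xi\subset\mathbb R^K$, a distribution $\mathbb Q$ on $\Xi$ with finite mean, and a cost

$$c(x,y)=\min\{q^\top\gamma:\ T(y)x+W\gamma=h(y),\ \gamma\in\mathbb R^N_+\},\tag{1}$$

where $T$ and $h$ are affine. We assume that $c$ is finite and nonnegative on $\mathcal X\times\Xi$, and that $\mathrm{OPT}:=\min_x\mathbb E_{\mathbb Q}\,c(x,y)$ is positive.

An instance has *symmetric recourse* with $N$ variables if

$$c(x,y)=d(x)+\varphi\big(h(y)-T(y)x\big),\qquad \varphi(v)=\min\{\|\gamma\|_1:\ W\gamma=v,\ \gamma\in\mathbb R^N\}.\tag{2}$$

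Here $d$ is affine and nonnegative on $\mathcal X$, and $W$ has full row rank, so $\varphi$ is a norm. Positive unit prices can be absorbed into the columns $w_1,\dots,w_N$ of $W$. Splitting variables puts (2) in the form (1).

### 3.2. DRO Layers with Projection

Given moment functions $g_i$ and thresholds $\sigma_i$, the ambiguity set is

$$\mathscr U=\{\mathbb P:\ \mathbb P(\Xi)=1,\ \mathbb E_{\mathbb P}\,g_i(y)\le\sigma_i\ \text{for all } i\in[I]\}.$$

The DRO layer returns a minimizer $\hat x$ of $f(x,\mathscr U)=\sup_{\mathbb P\in\mathscr U}\mathbb E_{\mathbb P}\,c(x,y)$. Minimizers exist by lower semicontinuity. The projection layer (Ma et al., 2024, Section 5.1) enforces $\widehat{\mathbb Q}\in\mathscr U$ for a reference distribution $\widehat{\mathbb Q}$. We use no other property of the learning pipeline.

## 4. The Price of Projection

We first grade the moment functions. Sums are free, and only maxima are charged.

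**Definition 4.1.** Let $\mathcal E_1,\mathcal E_2,\dots$ be the smallest families of functions on $\mathbb R^K$ such that:

1. every $\mathcal E_L$ contains the affine functions;
2. every $\mathcal E_L$ is closed under finite nonnegative combinations;
3. if $g_j\in\mathcal E_{L_j}$ and $\sum_jL_j\le L$, then $\max_jg_j\in\mathcal E_L$.

Let $\mathcal G_L$ consist of the real-valued functions that $\mathcal E_L$ approximates arbitrarily well on every finite set. An ambiguity set has *branching number at most $L$* if all its moment functions lie in $\mathcal G_L$.

**Proposition 4.2.**

(i) Every finite convex function of one linear form lies in $\mathcal G_2$. So do $\|Ay-\mu\|_1$, $\|Ay-\mu\|_2$ and $\|Ay-\mu\|_2^2$.

(ii) If $A$ has $m$ rows and $1\le p\le\infty$, then $\|Ay-\mu\|_p\in\mathcal G_{2m}$.

(iii) A formula built from these functions by nonnegative sums and maxima lies in $\mathcal G_{2S}$, where $S$ counts its linear forms with repetition.

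(iv) An input convex network (Amos et al., 2017) with $D$ hidden layers, any width, and convex nondecreasing scalar activations lies in $\mathcal G_{D+1}$.

*Proof.* See Appendix B.1.

Part (iii) covers the five examples and two composition rules listed in Appendix A.2 of Ma et al. We now let the learner choose the best set for each instance.

**Definition 4.3.** The *price of projection* is

$$\Pi(N,L)=\sup_{\text{instances}}\ \inf_{\mathscr U\ni\mathbb Q}\ \sup_{\hat x\in\arg\min f(\cdot,\mathscr U)}\frac{\mathbb E_{\mathbb Q}\,c(\hat x,y)}{\mathrm{OPT}}.$$

Instances have at most $N$ recourse variables. The set $\mathscr U$ has branching number at most $L$ and any number of constraints. We write $\Pi_{\rm sym}(N,L)$ for the same quantity over instances of the form (2).

**Theorem 4.4.** There are absolute constants $c_1>0$ and $N_0$ such that the following hold.

(i) For $2\le L\le e^N$,
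$$c_1\sqrt{N/\log L}\ \le\ \Pi_{\rm sym}(N,L)\ \le\ 90\sqrt{N/\log L}.$$

(ii) For $N\ge N_0$ and $2\le L\le e^{c_1N}$,
$$e^{c_1N}\ \le\ \Pi(N,L)\ \le\ 2^N.$$

(iii) For $L\ge 2^N$, we have $\Pi(N,L)=1$.

Each upper bound is achieved with one moment constraint.

*Proof.* See Appendix B.5, which combines the results of the next three subsections.

### 4.1. A Comparison Inequality

Let $N$ be a multiple of 4 and let $K=3N/4$. By Kashin's theorem (Appendix A), there is a $K\times N$ matrix $W$ with orthonormal rows such that

$$\|W^\top v\|_1\ge\kappa\sqrt N\,\|v\|_2\quad\text{for all }v\in\mathbb R^K,\tag{3}$$

where $\kappa\in(0,1]$ is an absolute constant. Fix this matrix. We compare two random shocks.

- The *single-component shock* is $Y=\pm w_i$, with independent uniform index and sign.
- The *diffuse shock* is $Z=W\xi/(32N)$, with $\xi$ uniform on $\{-1,1\}^N$.

For convex $g$, put $J_t(g)=\mathbb Eg(tY)-g(0)$. By symmetry, $J_t(g)$ is nonnegative and nondecreasing in $t\ge0$.

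**Theorem 4.5.** Let $0<r\le1$, let $n=\kappa^6r^2N/20480$, and suppose that $2\le L\le e^n$. Then every $g\in\mathcal G_L$ satisfies

$$\mathbb Eg(Z)-g(0)\ \le\ \frac12\sqrt{\frac{\log L}{n}}\,J_r(g)+\frac12e^{-n}J_1(g).$$

*Proof.* See Appendix B.2.

The proof follows the expression for $g$. At a maximum, the winning branch reveals information about $\xi$, and the total information available is $\log L$. This information helps only if the branches have different slopes. By (3), differences between slopes use up a bounded concave potential. Sums consume neither resource, and the term $e^{-n}J_1$ pays for rarely selected branches.

### 4.2. Hard Instances

Let $\varphi$ be the norm in (2) for this $W$, and put $b=10^{-4}$. Take $\mathcal X=\{0,1\}$ and $\Xi=\{\varphi\le1\}=\operatorname{conv}\{\pm w_i\}$. The decision $x=1$ buys full insurance at price $b$, while $x=0$ leaves the shock to the recourse. For $0<\varepsilon\le1/2$, define two instances:

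| Instance | Cost $c(x,y)$ | Distribution $\mathbb Q$ |
|---|---|---|
| Symmetric | $bx+\varphi((1-x)y)$ | $(1-\varepsilon)\delta_0+\varepsilon\,\mathrm{Law}(Y)$ |
| Budgeted | $bx+\big(\varphi((1-x)y)-b\big)_+$ | $(1-\varepsilon)\,\mathrm{Law}(bY)+\varepsilon\,\mathrm{Law}(Y)$ |

In the budgeted instance, the first $b$ units of recourse are free. Both costs lie in $[0,1]$, and $\Xi$ is the convex hull of the support of $\mathbb Q$. Thus neither heavy tails nor a loose support set play a role.

**Theorem 4.6.** Let $N\ge24$ be a multiple of 4, let $L\ge2$, and put $c_0=\kappa^6b^2/20480$. Consider either

(i) the symmetric instance with $\log L\le c_0\varepsilon^2N$, or

(ii) the budgeted instance with $\log L\le c_0N$ and $\varepsilon\ge e^{-c_0N}$.

Then $0<\mathrm{OPT}\le\varepsilon$. If $\mathscr U$ has branching number at most $L$ and contains a distribution $\widehat{\mathbb Q}$ with $\widehat{\mathbb Q}\ge\mathbb Q/2$ as measures, then the unique DRO decision is $\hat x=1$, whose cost is $b$.

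*Proof.* See Appendix B.3.

### 4.3. Matching Ambiguity Sets

The upper bounds come from majorizing the cost of an optimal decision $x^*$.

**Lemma 4.7** (after Schuurmans & Patrinos, 2023)**.** Suppose that $g\ge c(x^*,\cdot)$ on $\Xi$, and let $\mathscr U$ have the single constraint $\mathbb E_{\mathbb P}g\le\mathbb E_{\mathbb Q}g$. Then $\mathbb Q\in\mathscr U$, and every DRO decision satisfies $\mathbb E_{\mathbb Q}\,c(\hat x,y)\le\mathbb E_{\mathbb Q}g$.

*Proof.* We have $\mathbb E_{\mathbb Q}\,c(\hat x,y)\le f(\hat x,\mathscr U)\le f(x^*,\mathscr U)\le\mathbb E_{\mathbb Q}g$. ∎

**Theorem 4.8.** Let $W$ be any matrix of full row rank with $N$ columns, let $\varphi$ be its norm in (2), and let $2\le L\le e^N$. There is a function $\psi\in\mathcal E_L$ with

$$\varphi\le\psi\le90\sqrt{N/\log L}\ \varphi.$$

It is a sum of $O(N\log(2N))$ terms $\|A_k\,\cdot\,\|_\infty$, where each $A_k$ has $\lfloor L/2\rfloor$ rows.

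*Proof.* See Appendix B.4.

## 5. Application: Contextual Decision-Focused Learning

### 5.1. Estimated Reference Distributions

Ma et al. use a nearest-neighbor estimate as the reference distribution. The lower bounds persist for this estimate.

**Corollary 5.1.** Under either hypothesis of Theorem 4.6, let the training pairs be i.i.d., with $y\sim\mathbb Q$ independent of the covariate. Fix a test covariate, and let $\widehat{\mathbb Q}$ be the empirical distribution of the responses of its $k$ nearest neighbors, selected using covariates only. With probability at least $1-4Ne^{-k\varepsilon/(16N)}$, every projected ambiguity set of branching number at most $L$ yields $\hat x=1$, whatever the learning model.

*Proof.* The $k$ responses are independent draws from $\mathbb Q$. This distribution has at most $4N$ atoms, each of mass at least $\varepsilon/(2N)$. The Chernoff bound and a union bound give $\widehat{\mathbb Q}\ge\mathbb Q/2$ with the stated probability. Apply Theorem 4.6. ∎

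The loss is caused by the projection. Without it, the constraint $\mathbb E\|y\|_1\le0$ yields $x=0$, which is optimal when $\varepsilon<b$.

### 5.2. Recourse-Based Moment Functions

The general Definition 4.2 of Ma et al. permits auxiliary variables that their library does not fully use. Take $g(y,\alpha)=c(\alpha,y)$, with a decision $\alpha$ as the learned parameter. By (1), its epigraph is the projection of a linear system whose coefficients are affine in $\alpha$, so it meets that definition. At $\alpha=x^*$, Lemma 4.7 gives ratio 1.

This is the cost-aware constraint of Schuurmans & Patrinos. Theorem 4.6 quantifies its advantage. On the budgeted instance with $\varepsilon=e^{-c_0N}$, one constraint with $O(N)$ auxiliary variables gives the optimal decision. Any number of library constraints, each with up to $e^{c_0N}/2$ linear forms, lose a factor of at least $be^{c_0N}$.

## 6. Discussion of Limitations

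The lower bounds are worst-case and asymptotic. Their constants are very small, and the hard matrix comes from an existence theorem. They do not conflict with the experiments of Ma et al., whose newsvendor and portfolio costs themselves lie in $\mathcal G_2$.

The upper bounds use $x^*$, so they describe what a layer can represent and give no guarantee for gradient descent. We do not determine the base of the exponential in Theorem 4.4(ii), or $\Pi(N,L)$ for $e^{c_1N}<L<2^N$. Wasserstein ambiguity sets are outside our model. So are short expressions that reach a branching number above our range by reusing subexpressions inside maxima.

## 7. Conclusion

We determined the price of projection up to constant factors for symmetric recourse, and up to constants in the exponent for general nonnegative two-stage costs with $2\le L\le e^{c_1N}$. Adding moment constraints does not improve these orders. Placing the recourse problem inside a moment function removes the loss.

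## References

Agrawal, S., Ding, Y., Saberi, A., and Ye, Y. Price of correlations in stochastic optimization. *Operations Research*, 2012.

Amos, B., Xu, L., and Kolter, J. Z. Input convex neural networks. *ICML*, 2017.

Bakaev, E., Brunck, F., Hertrich, C., Reichman, D., and Yehudayoff, A. On the depth of monotone ReLU neural networks and ICNNs. arXiv:2505.06169, 2025a.

Bakaev, E., Brunck, F., and Yehudayoff, A. Approximation depth of convex polytopes. arXiv:2507.07779, 2025b.

Barvinok, A. Thrifty approximations of convex bodies by polytopes. *IMRN*, 2014.

Bertsimas, D., Sim, M., and Zhang, M. Adaptive distributionally robust optimization. *Management Science*, 2019.

Bickel, P. J. Minimax estimation of the mean of a normal distribution when the parameter space is restricted. *Annals of Statistics*, 1981.

Costa, G. and Iyengar, G. Distributionally robust end-to-end portfolio construction. *Quantitative Finance*, 2023.

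Figiel, T. and Johnson, W. B. Large subspaces of $\ell_\infty^n$ and estimates of the Gordon–Lewis constant. *Israel J. Math.*, 1980.

Guéant, O. Convex order beyond dimension one: Projection tests, counterexamples and Gaussian mixtures. arXiv:2610.07404, 2026.

Guo, J. Learning predictive ambiguity sets for decision-focused distributionally robust optimization. arXiv:2607.09820, 2026.

Hertrich, C. and Loho, G. Neural networks and (virtual) extended formulations. arXiv:2411.03006, 2024.

Jukna, S. and Seiwert, H. Approximation limitations of pure dynamic programming. *SIAM J. Comput.*, 2020.

Kanter, M. Unimodality and dominance for symmetric random vectors. *Trans. AMS*, 1977.

Kashin, B. S. Diameters of some finite-dimensional sets and classes of smooth functions. *Izv. Akad. Nauk SSSR Ser. Mat.*, 1977.

Koshevoy, G. and Mosler, K. Lift zonoids, random convex hulls and the variability of random vectors. *Bernoulli*, 1998.

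Ma, X., Ning, C., and Du, W. Differentiable distributionally robust optimization layers. *ICML*, 2024.

Prékopa, A. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)*, 1973.

Russo, D. and Zou, J. Controlling bias in adaptive data analysis using information theory. *AISTATS*, 2016.

Sauer, N. On the density of families of sets. *J. Combin. Theory Ser. A*, 1972.

Schuurmans, M. and Patrinos, P. Distributionally robust optimization using cost-aware ambiguity sets. arXiv:2303.09408, 2023.

Šidák, Z. Rectangular confidence regions for the means of multivariate normal distributions. *JASA*, 1967.

## A. Supplementary Background Material

We use three classical results.

**Kashin (1977).** There is an absolute constant $\kappa\in(0,1]$ such that, whenever 4 divides $N$, some subspace of $\mathbb R^N$ of dimension $3N/4$ satisfies $\|\zeta\|_1\ge\kappa\sqrt N\|\zeta\|_2$ for all its vectors $\zeta$. An orthonormal basis of this subspace gives the rows of $W$ in (3).

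**Sauer (1972).** If a subset of $\{-1,1\}^N$ realizes all sign patterns on no set of $m+1$ coordinates, then it has at most $\sum_{j\le m}\binom Nj$ elements. For $m\le N/2$, this sum is at most $2^{H_2(m/N)N}$, where $H_2$ is the binary entropy in bits.

**Prékopa (1973).** Marginals of log-concave functions are log-concave.

## B. Proofs

### B.1. Proof of Proposition 4.2

The families $\mathcal G_L$ increase with $L$, obey the three rules of Definition 4.1, and are closed under approximation on finite sets.

(i) On a finite set, a univariate convex function agrees with an affine function plus a nonnegative combination of terms $(t-t_k)_+$. This proves the first claim, and sums give $\|\cdot\|_1$ and $\|\cdot\|_2^2$. Also, $\|v\|_2=\sqrt{\pi/2}\,\mathbb E|\langle G,v\rangle|$ for a standard Gaussian vector $G$. Sample averages approximate this expectation on any finite set.

(ii) The cases $p=1,\infty$ are immediate. Otherwise, let $F_i$ be independent with $\Pr(F_i\le t)=\exp(-t^{-p})$ for $t>0$. Then $\max_iF_i|v_i|$ has the law of $\|v\|_pF_1$, and $\mathbb EF_1<\infty$. Take expectations and use sample averages again.

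(iii) This follows by induction on the formula.

(iv) On a finite set, a convex nondecreasing activation agrees with a constant plus a nonnegative combination of terms $(t-t_k)_+$. Each layer therefore increases $L$ by at most one. ∎

### B.2. Proof of Theorem 4.5

The inequality involves finitely many values of $g$. We may therefore assume that $g\in\mathcal E_L$ and fix an expression for it. Write $J_t=J_t(g)$.

**Step 1: Tangents.** At each point $y$, the expression selects an affine function $\ell^y\le g$ with $\ell^y(y)=g(y)$. An affine function selects itself, a nonnegative combination combines the selections, and a maximum uses the selection of its first maximal argument. Let $a^y$ be the slope of $\ell^y$.

Put $\|v\|_Y=\mathbb E|\langle v,Y\rangle|=\|W^\top v\|_1/N$. Let $\ell,\ell'\le g$ be affine with slopes $a,a'$. Since $Y$ is symmetric and $|\ell-\ell'|\le(g-\ell)+(g-\ell')$, for $t>0$ we have

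$$\begin{aligned}\mathbb E(g-\ell)(tY)&=J_t+(g-\ell)(0),\\ t\|a-a'\|_Y&\le\mathbb E(g-\ell)(tY)+\mathbb E(g-\ell')(tY).\end{aligned}\tag{4}$$

By the definition of $Z$ and by (3), for all $v\in\mathbb R^K$ and $\zeta\in\mathbb R^N$,

$$|\langle v,Z\rangle|\le\frac{\|v\|_Y}{32},\qquad \frac{|\langle v,W\zeta\rangle|}{32N}\le\frac{\|v\|_2\|\zeta\|_2}{32N}\le\frac{\|v\|_Y\|\zeta\|_2}{32\kappa\sqrt N}.\tag{5}$$

Let $z$ be a value of $Z$, and put $\beta=(g-\ell^z)(0)$. From $\ell^z(z)\ge\ell^0(z)$, (4) and (5), we get
$$\beta\le\langle a^z-a^0,z\rangle\le(2J_1+\beta)/32,$$
so $\beta\le J_1$. Hence, if $\ell,\ell'$ are convex combinations of tangents at values of $Z$, then

$$\mathbb E(g-\ell)(Y)\le2J_1,\qquad |\langle a-a',Z\rangle|\le J_1/8\quad\text{pointwise}.\tag{6}$$

**Step 2: A concave potential.** Let $t_0=64/\kappa^2$ and $\chi(t)=1-(1-t/t_0)_+^2$ for $t\ge0$. This function is concave, nondecreasing and differentiable, with $\chi(0)=0$ and $\chi\le1$. For a nonnegative function $\Delta$ and $M>0$, define

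$$H(\Delta,M)=\mathbb E\,\chi\big(\Delta(rY)/M\big),\qquad R(\Delta,M)=M\sqrt{H(\Delta,M)},$$

and set $R(\Delta,0)=0$.

By concavity, $MH(\Delta,M)$ is nondecreasing, positively homogeneous and superadditive in $(\Delta,M)$. By Cauchy–Schwarz, $R=\sqrt{M\cdot MH}$ has the same three properties. Since $H\le1$ and $H$ is nonincreasing in $M$,

$$R(\Delta,M+t)\le R(\Delta,M)+t\qquad(t\ge0).\tag{7}$$

For nonnegative $\Delta,\Delta'$, put $s=\Delta(rY)/M$ and $s'=\Delta'(rY)/M$. Define the concavity gap
$$B(\Delta,\Delta')=\mathbb E\big[\chi(s)+\chi'(s)(s'-s)-\chi(s')\big]\ge0.$$
We claim that if $\mathbb Es,\mathbb Es'\le4$ and $\Delta'-\Delta$ is affine with slope $v$, then

$$\|v\|_2\le\frac{128M\sqrt{N\,B(\Delta,\Delta')}}{\kappa^3r}.\tag{8}$$

Discard every index $i$ for which one of the four numbers $\Delta(\pm rw_i),\Delta'(\pm rw_i)$ exceeds $t_0M$. All these numbers sum to at most $16NM$, so at most $\kappa^2N/4$ indices are discarded. By Cauchy–Schwarz, they contribute at most $\kappa\sqrt N\|v\|_2/2$ to $\|W^\top v\|_1$. By (3), the remaining indices therefore satisfy $\sum\langle v,w_i\rangle^2\ge\kappa^2\|v\|_2^2/4$.

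On the remaining indices, the integrand in $B$ equals $(s'-s)^2/t_0^2$. Averaging over the two signs gives
$$B(\Delta,\Delta')\ge\frac{r^2\kappa^2\|v\|_2^2}{4Nt_0^2M^2},$$
which is (8).

**Step 3: The inductive statement.** For a nonempty $\Omega\subset\{-1,1\}^N$, let $\mathbb E_\Omega$ denote expectation given $\xi\in\Omega$. Define

$$\ell=\mathbb E_\Omega\,\ell^Z,\qquad \Delta=g-\ell,\qquad \bar\xi=\mathbb E_\Omega\,\xi,$$

$$\Psi=2\log\frac{L}{\Pr(\Omega)}-\|\bar\xi\|_2^2,\qquad u=\frac{e^{-2n}L}{\Pr(\Omega)^{1/5}},\qquad M=J_r+uJ_1.$$

Let $a$ be the slope of $\ell$, and put $A=4/(\kappa^3r\sqrt N)$.

Jensen's inequality gives
$$e^{\|\bar\xi\|_2^2}\le\mathbb E_\Omega\,e^{\langle\bar\xi,\xi\rangle}\le e^{\|\bar\xi\|_2^2/2}/\Pr(\Omega),$$
so $\Psi\ge0$. If $u\le1$, then $\Psi+\|\bar\xi\|_2^2\le20n$. Since $\sqrt{20n}=\kappa^3r\sqrt N/32$, this and (5) imply

$$A\sqrt\Psi\le\frac18,\qquad |\langle v,\mathbb E_\Omega Z\rangle|\le\frac{r\|v\|_Y}{1024}\qquad\text{whenever }u\le1.\tag{9}$$

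We prove by induction on the expression, for every $L\ge1$ and every $\Omega$, that

$$\mathbb E_\Omega\,\Delta(Z)\le\tfrac12\Delta(0)+A\sqrt\Psi\,R(\Delta,M)+\tfrac14uJ_1.\tag{10}$$

The left side equals $\mathbb E_\Omega\langle a^Z-a,Z\rangle$, which is at most $J_1/8$ by (6). Thus (10) holds if $u\ge1/2$ or $J_1=0$, and in particular for affine $g$.

For a nonnegative combination, $u$ and $\Psi$ are common to all terms, while $\Delta$, $M$ and $J_1$ combine linearly. Homogeneity and superadditivity of $R$ then give (10).

**Step 4: Maxima.** It remains to treat $g=\max_jg_j$, with $g_j\in\mathcal E_{L_j}$, $\sum_jL_j\le L$, $u<1/2$ and $J_1>0$. Partition $\Omega$ into sets $\Omega_j$ according to the first maximal argument at $Z$. Omit empty parts, and put $\pi_j=\Pr(\Omega_j)/\Pr(\Omega)$.

Let $\ell_j,a_j,\bar\xi_j,\Psi_j,u_j,M_j$ be the quantities of Step 3 for $(g_j,L_j,\Omega_j)$. Define also

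$$\Delta_j=g-\ell_j,\qquad e_j=(u_j-u)_+J_1,\qquad H_j=H(\Delta_j,M),\qquad B_j=B(\Delta,\Delta_j).$$

Note that $\Delta_j$ is measured against $g$ rather than $g_j$. We have $\ell=\sum_j\pi_j\ell_j$ and $\Delta=\sum_j\pi_j\Delta_j$. Therefore

$$\mathbb E_\Omega\,\Delta(Z)=\sum_j\pi_j(V_j+D_j),\tag{11}$$

where $V_j=\mathbb E_{\Omega_j}\Delta_j(Z)$ and $D_j=\langle a_j-a,\ \mathbb E_{\Omega_j}Z-\mathbb E_\Omega Z\rangle$.

*Three budgets.* We have

$$\begin{aligned}\sum_j\pi_j\big(\Psi_j+\|\bar\xi_j-\bar\xi\|_2^2\big)&\le\Psi,\\ \sum_j\pi_j(H_j+B_j)&=H(\Delta,M),\\ \sum_j\pi_j(u_jJ_1+4e_j)&\le uJ_1.\end{aligned}\tag{12}$$

The first follows from the variance decomposition and $\sum_j\pi_j\log(L_j/\pi_j)\le\log L$. The second holds because the linear terms in $B_j$ average to zero.

For the third, $u_j=u(L_j/L)\pi_j^{-1/5}$ gives $e_j\le u_jJ_1(1-\pi_j^{1/5})$. Since $1+4(1-t)\le t^{-4}$ on $(0,1]$,
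$$\pi_j(u_jJ_1+4e_j)\le\pi_j^{1/5}u_jJ_1=(L_j/L)\,uJ_1.$$
Summing over $j$ proves the third budget.

*Applying the induction hypothesis.* Suppose that $u_j\le1$, and put $\beta_j=g(0)-g_j(0)\ge0$. Since $g_j\le g$, we have $J_t(g_j)\le J_t+\beta_j$. Hence $M_j\le M+e_j+2\beta_j$. By monotonicity and (7),
$$R(g_j-\ell_j,M_j)\le M\sqrt{H_j}+e_j+2\beta_j.$$

On $\Omega_j$ we have $g(Z)=g_j(Z)$, so (10) for $g_j$ bounds $V_j$. By (9), the terms containing $\beta_j$ total at most $\beta_j/4+\beta_j/4$. As $\Delta_j(0)=(g_j-\ell_j)(0)+\beta_j$, we obtain

$$V_j\le\tfrac12\Delta_j(0)+AM\sqrt{\Psi_jH_j}+\tfrac18e_j+\tfrac14u_jJ_1.\tag{13}$$

*Bounding the slacks.* Still suppose that $u_j\le1$. By (9), (13) and $u_jJ_1\le M+e_j$,
$$V_j\le\tfrac12\Delta_j(0)+\tfrac38(M+e_j).$$
On the other hand, $g\ge\ell^0$, (4) and (9) give
$$V_j\ge\Delta_j(0)+\langle a^0-a_j,\mathbb E_{\Omega_j}Z\rangle\ge\Delta_j(0)-\frac{2J_r+\Delta_j(0)}{1024}.$$
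Since $J_r\le M$, these two bounds imply $\Delta_j(0)\le M+e_j$. Consequently,

$$\mathbb E\Delta_j(rY)\le2(M+e_j).\tag{14}$$

If $u_j>1$, then $M+e_j\ge J_1$, and (14) follows from (6) and $J_r\le J_1$. Thus (14) holds for all $j$. Averaging it and using the third budget gives $\mathbb E\Delta(rY)\le4M$.

*Bounding each branch.* We claim that for every $j$,

$$V_j+D_j\le\tfrac12\Delta_j(0)+AM\Big(\sqrt{\Psi_jH_j}+\|\bar\xi_j-\bar\xi\|_2\sqrt{B_j}\Big)+\tfrac14u_jJ_1+e_j.\tag{15}$$

There are three cases.

1. If $u_j\le1$ and $e_j\le M$, then (14) allows us to apply (8) to $\Delta$ and $\Delta_j$. With (5), this gives $D_j\le AM\|\bar\xi_j-\bar\xi\|_2\sqrt{B_j}$. Add (13).
2. If $u_j\le1$ and $e_j>M$, then (9), (4) and (14) give $D_j\le r\|a_j-a\|_Y/512\le8e_j/512$. Add (13).
3. If $u_j>1$, then $e_j\ge J_1/2$. By (6), $V_j\le J_1/8$ and $D_j\le J_1/4$, so $V_j+D_j\le e_j$.

Insert (15) into (11). Cauchy–Schwarz and the first two budgets bound the averaged middle term by $AM\sqrt{\Psi\,H(\Delta,M)}$. The third budget bounds the average of the last two terms by $uJ_1/4$. This proves (10).

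**Step 5: Conclusion.** Take $\Omega=\{-1,1\}^N$. Then $\Psi=2\log L$, $u\le e^{-n}$, and
$$A\sqrt\Psi\le\tfrac18\sqrt{\log L/n}\le\tfrac18.$$
Since $\mathbb EZ=0$, $\Delta(0)\ge0$ and $R(\Delta,M)\le M$, inequality (10) yields

$$\mathbb Eg(Z)-g(0)=\mathbb E\Delta(Z)-\Delta(0)\le\frac18\sqrt{\frac{\log L}{n}}\,J_r+\frac38e^{-n}J_1.\qquad∎$$

### B.3. Proof of Theorem 4.6

**The diffuse shock is expensive.** We have $\varphi(W\xi)=\min_{\zeta\in\ker W}\|\xi-\zeta\|_1$. Assign to each $\zeta\in\ker W$ its sign pattern, counting zero as positive.

On $\ker W$, any $N/4+1$ coordinates satisfy a nontrivial relation $\sum\lambda_i\zeta_i=0$, in which we may assume that some $\lambda_i$ is negative. The sign pattern of $\lambda$ cannot occur on these coordinates, since it would make the sum positive. By Sauer's lemma, there are at most $2^{H_2(1/4)N}$ patterns.

Each coordinate where $\xi$ differs from the pattern of $\zeta$ contributes at least 1 to $\|\xi-\zeta\|_1$. Hence, for $N\ge24$,
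$$\Pr\big(\varphi(W\xi)\le N/50\big)\le2^{(H_2(1/4)+H_2(1/50)-1)N}\le2^{-0.047N}\le\tfrac12.$$
It follows that $\mathbb E\varphi(Z)\ge1/3200$. Also $\varphi(Z)\le1/32$, so $Z\in\Xi$.

**The moments cannot exclude it.** Let $g\in\mathcal G_L$. In case (i), use Theorem 4.5 with $r=1$, so that $n\ge c_0N$. Since $e^{-n}\le\sqrt{\log2/n}\le\sqrt{\log L/n}\le\varepsilon$, we get
$$\mathbb Eg(Z)-g(0)\le\varepsilon J_1.$$
In case (ii), use $r=b$, so that $n=c_0N$. We get
$$\mathbb Eg(Z)-g(0)\le(1-\varepsilon)J_b+\varepsilon J_1.$$
In both cases, $\mathbb Eg(Z)\le\mathbb E_{\mathbb Q}g$.

**The decision.** The measure $\mathbb P=\widehat{\mathbb Q}-\frac12\mathbb Q+\frac12\mathrm{Law}(Z)$ is a probability distribution on $\Xi$. It satisfies $\mathbb E_{\mathbb P}g_i\le\mathbb E_{\widehat{\mathbb Q}}g_i\le\sigma_i$ for all $i$, so $\mathbb P\in\mathscr U$. Since costs are nonnegative,
$$f(0,\mathscr U)\ge\tfrac12\,\mathbb E\,c(0,Z)\ge\tfrac12\left(\tfrac1{3200}-b\right)>b=f(1,\mathscr U).$$

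Finally, $\mathbb E_{\mathbb Q}\,c(0,y)=\varepsilon\,\mathbb E\,c(0,Y)\le\varepsilon$. This value is positive because some $w_i$ is a vertex of $\Xi$ and has $\varphi(w_i)=1$. ∎

### B.4. Proof of Theorem 4.8

Let $W$ have $m\le N$ rows, and omit any zero columns. By linear programming duality, $\varphi(v)=\max_{a\in\mathcal B}\langle a,v\rangle$, where $\mathcal B=\{a:\|W^\top a\|_\infty\le1\}$.

Put $t=\pi\sqrt{2N/\log L}\ge\pi\sqrt2$. Let $\omega(s)=\cos^2(\pi s/(2t))$ for $|s|\le t$, and $\omega(s)=0$ otherwise. Let $\nu$ be the distribution on $t\mathcal B$ with density $\rho(a)\propto\prod_i\omega(\langle a,w_i\rangle)$.

**Step 1: Shifts of $\nu$ overlap.** We show that every $a^*\in\mathcal B$ satisfies

$$\int\sqrt{\rho(a+a^*)\rho(a-a^*)}\,da\ \ge\ \cos^N(\pi/t)\ \ge\ L^{-1/2}.\tag{16}$$

Put $\delta=\sin^2(\pi/(2t))$ and $\tilde\omega=(\omega-\delta)_+$. For $|s'|\le1$, the product formula for cosines gives
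$$\sqrt{\omega(s+s')\omega(s-s')}=\big(\omega(s)-\sin^2(\pi s'/(2t))\big)_+\ge\tilde\omega(s),$$
with equality at $s'=1$. In particular, both $\omega$ and $\tilde\omega$ are even and log-concave.

In $\int\prod_i\omega(\langle a,w_i\rangle)\,da$, replace the factors $\omega$ by $\tilde\omega$ one at a time. When replacing factor $i$, let $\Gamma(s)$ be the integral of the other factors over the hyperplane $\langle a,w_i\rangle=s$. It is finite because the columns span $\mathbb R^m$. It is even and log-concave by Prékopa's theorem, and hence nonincreasing in $|s|$.

The ratio $\tilde\omega/\omega$ is also nonincreasing in $|s|$ on $(-t,t)$. Chebyshev's integral inequality, applied under the probability density $\omega/t$, gives
$$\frac{\int\tilde\omega\,\Gamma}{\int\omega\,\Gamma}\ge\frac{\int\tilde\omega}{t}\ge1-2\delta=\cos(\pi/t).$$
Multiplying these bounds proves the first inequality in (16). The second follows from $\cos s\ge e^{-s^2}$ on $[0,1]$.

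**Step 2: A random linear form is often large.** Fix $v\ne0$, and choose $a^*\in\mathcal B$ with $\langle a^*,v\rangle=\varphi(v)$. The integrand in (16) is even, so half of the integral comes from $\langle a,v\rangle\ge0$. By Cauchy–Schwarz,
$$\frac1{4L}\le\int_{\langle a,v\rangle\ge0}\rho(a+a^*)\,da=\nu\{a:\langle a,v\rangle\ge\varphi(v)\}.$$

Draw $\lfloor L/2\rfloor\ge L/3$ independent vectors $a_j$ from $\nu$, and let $F(v)=\max_j|\langle a_j,v\rangle|$. Then $F$ is a seminorm in $\mathcal E_L$ with $F\le t\varphi$. Using both tails of the symmetric distribution $\nu$, we obtain
$$\Pr\big(F(v)\ge\varphi(v)\big)\ge1-e^{-1/6}>0.15.$$

**Step 3: Averaging.** Let $\bar F$ be the average of $k$ independent copies of $F$. The unit sphere of $\varphi$ has a $1/(20t)$-net with at most $(60t)^m$ points. By Hoeffding's inequality for the events in Step 2, $\bar F\ge1/10$ at each net point except with probability at most $e^{-k/200}$.

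For some $k=O(m\log t)=O(N\log(2N))$, there is therefore a realization with $\bar F\ge1/10$ on the whole net. Since $\bar F$ is $t$-Lipschitz with respect to $\varphi$, it is at least $1/20$ on the sphere. Take $\psi=20\bar F$, and note that $20t\le90\sqrt{N/\log L}$. ∎

### B.5. Proof of Theorem 4.4

**Upper bounds.** For symmetric recourse, pad $W$ with zero columns if necessary, and take $\psi$ from Theorem 4.8. Apply Lemma 4.7 to
$$g(y)=d(x^*)+\psi\big(h(y)-T(y)x^*\big).$$
Affine substitution preserves $\mathcal E_L$, and $c(x^*,\cdot)\le g\le90\sqrt{N/\log L}\,c(x^*,\cdot)$.

For general recourse, the dual polyhedron $\{p:W^\top p\le q\}$ has at most $2^N$ minimal faces, since each is determined by its active constraints. A linear objective that is bounded above is constant on each minimal face and attains its maximum on one of them. Choosing a point in each face gives at most $2^N$ affine functions $\ell_j$ with $c(x^*,\cdot)=\max_j\ell_j$ on $\Xi$.

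Lemma 4.7 with $g=\max_j\ell_j$ proves (iii). Since the cost is nonnegative, $g=\sum_j(\ell_j)_+\in\mathcal E_2$ satisfies $c(x^*,\cdot)\le g\le2^Nc(x^*,\cdot)$ on $\Xi$. This proves the upper bound in (ii).

**Lower bound in (i).** Let $N'$ be the largest multiple of 4 not exceeding $N$. If $N'\ge24$ and $\varepsilon:=\sqrt{\log L/(c_0N')}\le1/2$, Theorem 4.6(i) gives a ratio of at least $b/\varepsilon$. Otherwise, $\sqrt{N/\log L}$ is bounded by an absolute constant, and the trivial bound $\Pi_{\rm sym}\ge1$ suffices.

**Lower bound in (ii).** The budgeted cost with $N'$ columns is the minimum of $b\gamma_0+\gamma_1$ over nonnegative variables satisfying
$$\gamma_0=x,\qquad W(\gamma^+-\gamma^-)+yx=y,\qquad \mathbf 1^\top(\gamma^++\gamma^-)-\gamma_1+\gamma_2=b.$$
This has the form (1) with $2N'+3$ recourse variables. Let $N'$ be the largest multiple of 4 with $2N'+3\le N$, and take $\varepsilon=e^{-c_0N'}$. For large $N$, Theorem 4.6(ii) gives a ratio of at least $be^{c_0N'}$ whenever $2\le L\le e^{c_0N'}$. Choosing $c_1\le c_0/4$ small enough for (i), and then $N_0$ large enough, completes the proof. ∎
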